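# Between Directional and Full Gaussian Smoothing: How Many Random Bits Approximately Convex Optimization Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the robustness of black-box optimization depends on the randomness it uses. The loss is a convex function on $\mathbb R^d$ plus an arbitrary fixed perturbation of amplitude one. The scale of the convex part and the number of evaluations are polynomial in $d$, and arithmetic is not counted. We prove that $\Theta(d\log d)$ random bits are necessary and sufficient to reach the optimal error $\widetilde O(d)$. With $1\le b\le d$ bits, every algorithm has error $\widetilde\Omega(d^2/\sqrt b)$. When the convex part has condition number $18\le\kappa\le d$ and $b$ exceeds $\sqrt\kappa$ by a polylogarithmic factor, we determine the optimal error up to logarithmic factors and the constant in the exponent:
$$
\frac{\kappa d}{\sqrt b}\,e^{-\Theta(b/d)}+\sqrt{\kappa d}.
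$$
The same law governs deterministic methods that observe polynomially many quadrature averages of $2^b$ nodes each, to inverse-polynomial accuracy. There it holds for all $b\ge1$ and also for general convex functions, with $\kappa$ replaced by $\min\{\kappa,d\}$. The upper bounds come from a family of nonlocal gradients that connects directional Gaussian smoothing to full Gaussian smoothing.

## 1 Introduction

Smoothing allows a black-box method to follow the global structure of a loss with many local minima. Gaussian smoothing (GS) averages the loss in all $d$ dimensions and estimates the gradient of that average by Monte Carlo sampling [1]. Zhang, Tran, Lu and Zhang [2] proposed directional Gaussian smoothing (DGS), which uses deterministic quadrature along $d$ orthogonal lines. Tran, Du and Zhang [3] later analyzed DGS on strongly convex functions with oscillating perturbations.

The first limitation listed in [2] is that the DGS estimator is deterministic. Its authors regard better random exploration as essential to robustness. This raises a quantitative question: how much randomness does robustness require, and can a larger quadrature rule replace it?

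We address this question for convex functions with bounded perturbations. A little randomness helps only a little. The first $d$ bits improve the worst-case error by at most about the square root of their number. For general convex functions, even $O(d)$ bits leave the error nearly a factor $\sqrt d$ above the optimum.

**Summary of contributions.** (1) We prove a lower bound on the error of every adaptive algorithm in terms of its number of random bits, or the size of its quadrature rules. (2) We match this bound, up to logarithms and a constant in an exponent, by smoothing on a lattice. The match covers all convex functions in the quadrature model. In the random-bit model it covers $18\le\kappa\le d$ and $b\ge\sqrt\kappa\,\mathrm{polylog}(d)$. (3) We show that the optimal error for general convex functions takes $\Theta(d\log d)$ random bits at polynomial scale and budget.

**Related works.** Three lines of work are closest. (1) *Approximately convex optimization.* Belloni et al. [4] reach error $O(d)$ by simulated annealing. Singer and Vondrák [5] and Risteski and Li [6] prove lower bounds by hiding a direction, and smooth classes are treated in [7, 8]. Berahas et al. [9] compare gradient estimators under bounded noise. These works do not limit the number of random bits. (2) *Deterministic lower bounds.* Bárány and Füredi [10] exploit the thinness of finite sets in high dimension. Kerger [11] treats convex optimization from exact values. Kornowski [12] separates deterministic from randomized nonsmooth optimization, using a direction that is not aligned with any difference of two queries. That property is unavailable once the algorithm has $e^{Cd}$ possible queries, a regime that we must cover. (3) *Randomness as a resource.* Random bits for integration are studied in [13]. Our upper bounds use pairwise independent sampling [14], the randomized rounding of Saks and Zhou [15] (see also [16]), and Newman's seed reduction [17].

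## 2 Black-box optimization with limited randomness

We seek a minimizer of a convex function $f:\mathbb R^d\to\mathbb R$, given access to a fixed function $F$ with
$$
|F(x)-f(x)|\le1\qquad\text{for all }x.
$$
The function $f$ attains its minimum $f^*$ in the unit ball. The error of an output $\hat x$ is $f(\hat x)-f^*$. It differs by at most $2$ from the error in the global minimization of $F$. Other noise levels follow by scaling.

For $18\le\kappa<\infty$, we assume that $f$ is $L$-smooth and $(L/\kappa)$-strongly convex. For $\kappa=\infty$, we assume only that $f(x)-f^*\le L(1+\|x\|^2)$. The latter class contains all the former ones. The parameters are known to the algorithm.

We consider two models, with unrestricted arithmetic in both.

- **Random bits.** The algorithm draws $b$ fair bits in total and makes at most $N$ adaptive evaluations of $F$, anywhere in $\mathbb R^d$. Let $\mathcal E_{\rm rand}(b)$ be the infimum of the errors that can be guaranteed with probability $2/3$ for every pair $(f,F)$.
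- **Quadrature.** The algorithm is deterministic and makes at most $N$ adaptive requests. A request is a multiset of at most $2^b$ nodes of norm at most $N$. The answer is any number within $1/N$ of the average of $F$ over the nodes. Let $\mathcal E_{\rm quad}(b)$ be the infimum of the guaranteed errors.

The letters $c,C$ denote positive absolute constants that may change between occurrences. For a sufficiently large absolute constant $C_0$, we assume throughout that
$$
d\ge2,\qquad L\ge d^3,\qquad (dL)^{C_0}\le N\le \exp(10^{-7}d).\tag{1}
$$
In particular, $d$ is large. We write
$$
\kappa_*=\min\{\kappa,d\},\qquad \lambda=\log(dL),\qquad \Gamma_c(b)=\frac{d\,e^{-cb/d}}{\sqrt{b+1}}.
$$

## 3 Main results: the tradeoff between randomness and robustness

We state the bounds in §3.1 and describe the smoothing operator in §3.2. The proofs are in the Appendix.

***Key idea:*** *An algorithm with $b$ bits can query only about $2^bN$ points. Around each of them, this set is dense at only $O(1+b/d)$ scales. At the other scales a smooth function can cancel a hidden slope. Smoothing on a lattice turns out to use the available scales nearly optimally.*

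### 3.1 The tradeoff

**Theorem 1.** *Assume (1). For every $\kappa\in[18,\infty]$ and every integer $b\ge0$,*
$$
\min\{\mathcal E_{\rm rand}(b),\mathcal E_{\rm quad}(b)\}\ \ge\ \frac{c}{\log^2N}\Big(\kappa_*\Gamma_C(b)+\sqrt{\kappa_*d}\Big).
$$

**Theorem 2.** *Assume (1). For every $\kappa\in[18,\infty]$ and every integer $b\ge0$,*
$$
\mathcal E_{\rm quad}(b)\ \le\ C\lambda^4\Big(\kappa_*\Gamma_c(b)+\sqrt{\kappa_*d}\Big).
$$
*The same bound holds for $\mathcal E_{\rm rand}(b)$ if $\kappa\le d$ and $b\ge C\sqrt\kappa\,\lambda^2$. For every $\kappa$, we also have $\mathcal E_{\rm rand}(b)\le C\lambda^3d$ if $b\ge Cd\lambda$.*

The second term in Theorem 1 does not depend on $b$ and is a bound of the kind proved in [6, 7]. The first term is the cost of limited randomness.

**Corollary 1.** *Assume (1), let $\kappa=\infty$, and let $L$ and $N$ be polynomial in $d$. The optimal error with unlimited randomness is $d$, up to logarithmic factors. To reach error $d\,\mathrm{polylog}(d)$, $\Theta(d\log d)$ random bits are necessary and sufficient. In the quadrature model, $d^{\Theta(d)}$ nodes per rule are necessary and sufficient.*

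*Proof.* The optimal error and the sufficiency statements follow from Theorems 1 and 2. If $b\le cd\log d$ with $c$ small, Theorem 1 gives error at least $d^{1.4}$ for large $d$. $\square$

### 3.2 The lattice smoothing gradient

Let $\xi_1,\dots,\xi_d$ be the coordinate vectors. For $t\in[0,d]$, let $S\in\mathbb Z^d$ have independent coordinates, each the difference of two independent Poisson variables of mean $t/2$. Its law is the discrete analogue of the Gaussian kernel [18]. For $h>0$, define
$$
\bar F(x)=\mathbb E F(x+hS),\qquad \nabla_h\bar F(x)=\sum_{j=1}^d\frac{\bar F(x+h\xi_j)-\bar F(x-h\xi_j)}{2h}\,\xi_j .
$$
For a Poisson variable $P$ of mean $m$, we have $\mathbb E[PG(P)]=m\,\mathbb EG(P+1)$. Hence every $G$ of polynomial growth satisfies
$$
\mathbb E[S_jG(S)]=\tfrac t2\,\mathbb E[G(S+\xi_j)-G(S-\xi_j)].\tag{2}
$$
For $t>0$, this gives $\nabla_h\bar F(x)=\mathbb E[F(x+hS)S]/(th)$. The operator has three regimes.

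- ***Directional.*** At $t=0$ it is the central difference, which is the DGS estimator with two or three Gauss–Hermite nodes.
- ***Sparse.*** For $t<1$ it averages that estimator over perturbations of about $td$ coordinates.
- ***Gaussian.*** For large $t$, the perturbation $hS$ approximates a Gaussian of radius $\sigma=h\sqrt t$.

The effect of the noise is measured by
$$
\nu=\min\{2d,\sqrt{d/t}\}\ge1,
$$
with $\nu=2d$ at $t=0$. For $\kappa\le d$, we use the operator in Nesterov's accelerated method. General convex functions need a localization scheme, given in Appendix C.

> **Algorithm 1: Accelerated descent with lattice smoothing**
>
> 1. Set $\mu=L/\kappa$, $\alpha=\kappa^{-1/2}$ and $x=z=0$. Define $h$ by $Lh^2d=\nu/\sqrt{1+t/\kappa}$.
> 2. Repeat $\lceil C\sqrt\kappa\,\lambda\rceil$ times:
>    - Set $y=(x+\alpha z)/(1+\alpha)$.
>    - Compute $g\approx\nabla_h\bar F(y)$ from $2d$ values of $\bar F$, each accurate to $1/d$.
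>    - Set $x=y-g/L$ and $z=(1-\alpha)z+\alpha(y-g/\mu)$.
> 3. Return $x$.

## 4 Conclusion and discussion

DGS and GS lie at opposite ends of a tradeoff between randomness and robustness. For $b\le d$, the optimal error in the quadrature model decreases like $b^{-1/2}$. It then decreases exponentially in $b/d$ until it reaches the Monte Carlo level. No use of $b$ random bits does better, apart from logarithms and the constant in the exponent.

**Limitations.** (1) *Remaining ranges.* We do not show that Theorem 1 is tight in the random-bit model for $b$ below $\sqrt\kappa\,\mathrm{polylog}(d)$, or for general convex functions at intermediate $b$. Our simulation of quadrature spends fresh bits in each adaptive round. (2) *Computation.* The scheme in Appendix C uses polynomially many requests, but we do not claim polynomial running time. (3) *Worst-case perturbations.* The hard loss depends on the algorithm, though not on its seed. The lower bound is therefore consistent with the benchmark results in [2].

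**Future work.** The main open question is whether an adversary can force an algorithm to spend fresh bits in every round. That would connect the remaining ranges to the parallel complexity of convex optimization. The sharp constant in Corollary 1 is also open.

# Appendix

## A Proof of Theorem 1

Put $\ell=6\log N$, so that $2\le\ell\le c_0d$ with $c_0=10^{-6}$. Let $v\sim\mathcal N(0,I_d)$.

### A.1 Cancelling a slope on a finite set

The following proposition approximates $\langle v,x\rangle$ on a finite set by a smooth function whose gradient there is much shorter than $v$.

**Proposition 1.** *Let $X\subset\mathbb R^d$ be finite, and let $H\ge\max\{\ell,\log|X|\}$. There are smooth functions $\Psi_v$, with $\|\nabla^2\Psi_v\|\le1$ everywhere, such that for each $x\in X$, with probability at least $1-2e^{-\ell}$,*
$$
\|\nabla\Psi_v(x)\|\le\frac{\sqrt d}{10},\qquad |\Psi_v(x)-\langle v,x\rangle|\le Ce^{CH/d}\sqrt{H\ell}.\tag{3}
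$$

*Proof.* **One scale.** For $s>0$, define
$$
\psi_s(z)=s\log\sum_{y\in X}\exp\Big(\frac{\langle v,y\rangle}{s}-\frac{4\|z-y\|^2}{s^2}\Big).
$$
Let $\pi$ be the probability on $X$ proportional to the summands, and let $m_s(z)$ be its mean. Then
$$
\nabla_z\psi_s=\frac8s(m_s-z),\qquad \nabla_z^2\psi_s\succeq-\frac8sI,\qquad \nabla_v\psi_s=m_s.\tag{4}
$$

Fix $x\in X$. Write $u=(y-x)/s$, $w=(z-x)/s$ and
$$
Z_s=\sum_{y\in X}e^{-\|y-x\|^2/(2s^2)}\in[1,|X|].
$$
We have $\frac12\|u\|^2-\|w\|^2\le\|u-w\|^2\le2\|u\|^2+2\|w\|^2$. Jensen's inequality therefore gives
$$
e^{\mathbb E_\pi\|u\|^2}\le\mathbb E_\pi e^{\|u\|^2}\le e^{12\|w\|^2}\,\frac{\sum_y e^{\langle v,u\rangle-\|u\|^2}}{\sum_y e^{\langle v,u\rangle-12\|u\|^2}} .
$$
The numerator equals $Z_sV_s$, where $V_s>0$ has mean one over $v$. Set $p_y=e^{-25\|u\|^2/2}/Z_{s/5}$, which is a probability on $X$. By Jensen's inequality, the denominator satisfies
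$$
Z_{s/5}\sum_yp_ye^{\langle v,u\rangle+\|u\|^2/2}\ge\frac{Z_{s/5}}{V_s'},\qquad V_s'=\sum_yp_ye^{-\langle v,u\rangle-\|u\|^2/2}.
$$
The variable $V_s'$ also has mean one. Define
$$
K_s=\log(Z_s/Z_{s/5})+\log_+V_s+\log_+V_s'\ \ge0 .
$$
It does not depend on $z$, and for every $z$,
$$
\|m_s(z)-x\|\le s\sqrt{K_s}+\sqrt{12}\,\|z-x\|.\tag{5}
$$

**Averaging over scales.** Let $J=\lceil H/(c_0d)\rceil$ and $s_i=5^{i+2}$ for $1\le i\le J$. Let $\psi$ and $K$ be the averages of $\psi_{s_i}$ and $K_{s_i}$.

The terms $\log(Z_{s_i}/Z_{s_i/5})$ telescope to at most $H$. A positive variable $V$ of mean one satisfies $\mathbb P(\log V>r)\le e^{-r}$, so $\|\log_+V\|_{L^\ell}\le\ell$. Thus
$$
\|K\|_{L^\ell}\le H/J+2\ell\le3\min\{c_0d,H\}.\tag{6}
$$
Since $s_i\ge125$, (4) and (5) give
$$
\nabla^2\psi\succeq-\tfrac12I,\qquad \|\nabla\psi(z)\|\le8\sqrt K+\tfrac12\|z-x\|.\tag{7}
$$

**Bounding the curvature.** As in Lasry–Lions regularization [19], set
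$$
M_v(x')=\min_z\Big\{\psi(z)+\tfrac12\|z-x'\|^2\Big\},\qquad x'\in\mathbb R^d.
$$
The minimizer $z$ is unique and depends smoothly on $(x',v)$. Moreover,
$$
\nabla M_v(x')=x'-z=\nabla\psi(z),\qquad \nabla^2M_v(x')=I-(I+\nabla^2\psi(z))^{-1}.
$$
Hence $\|\nabla^2M_v\|\le1$. At $x'=x$, (7) gives $\|\nabla M_v(x)\|=\|x-z\|\le16\sqrt K$. By the envelope theorem, (4) and (5),
$$
\big\|\nabla_v\big(M_v(x)-\langle v,x\rangle\big)\big\|\le(s_J+16\sqrt{12})\sqrt K\le2s_J\sqrt K.\tag{8}
$$

**Removing the bias.** Define $\Psi_v=(M_v-M_{-v})/2$. Its Hessian has norm at most one. The function $G(v)=\Psi_v(x)-\langle v,x\rangle$ is odd, so it has mean zero.

Pisier's Gaussian inequality [20] states that $\|G-\mathbb EG\|_{L^p}\le\frac\pi2\sqrt p\,\|\nabla G\|_{L^p}$ for $p\ge1$. With (6) and (8), we obtain
$$
\|G\|_{L^\ell}\le\pi s_J\sqrt{3H\ell},\qquad \|\nabla\Psi_v(x)\|_{L^\ell}\le16\sqrt{3c_0d}.
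$$
A variable exceeds $e$ times its $L^\ell$ norm with probability at most $e^{-\ell}$. Since $16e\sqrt{3c_0}<1/10$ and $s_J\le Ce^{CH/d}$, this proves (3). $\square$

### A.2 Planting a minimum

Call $v$ *regular* if $0.9d\le\|v\|^2\le1.1d$. Set
$$
k=\min\Big\{\frac\kappa{18},\frac d{20\ell}\Big\}\ge1,\qquad w(p)=\frac{\langle p,v\rangle}d+\frac14-\frac{\|p\|^2}{12kd}.
$$

**Proposition 2.** *Let $v$ be regular, and let $f_0$ be smooth with $I\preceq\nabla^2f_0\preceq3I$. There is a $6$-smooth, $1/(3k)$-strongly convex function $f$ such that:*

1. *$f(x)=f_0(x)$ whenever $w(\nabla f_0(x))\le0$;*
2. *$\min f=\min f_0-kd/32$;*
3. *the minimizer of $f$ has norm at most $\|\nabla f_0(0)\|+k\|v\|/4$.*

*Proof.* Let $\chi(r)$ equal $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-1/2$ for $r\ge1$. Put $\varphi=kd\,\chi(w)\ge0$. Its gradient is locally Lipschitz, and almost everywhere
$$
\nabla^2\varphi=kd\,\chi''(w)\nabla w\nabla w^\top-\tfrac16\chi'(w)I.
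$$
Where $w\ge0$, direct calculation gives
$$
kd\|\nabla w\|^2=k\|v\|^2/d-\tfrac13\big(w-\tfrac14\big)\le2k.
$$
The convex conjugate $f_0^\dagger$ has Hessian between $I/3$ and $I$. So $f_0^\dagger+\varphi$ is $1/6$-strongly convex and $3k$-smooth. Let $f$ be its conjugate. Then $f$ has the stated curvature bounds, and $f\le f_0$.

If $p=\nabla f_0(x)$ satisfies $w(p)\le0$, then $f(x)\ge\langle p,x\rangle-f_0^\dagger(p)=f_0(x)$. This proves the first claim. The minimum of $f$ is $-(f_0^\dagger+\varphi)(0)$, attained at $\nabla(f_0^\dagger+\varphi)(0)$. The other claims follow from $\varphi(0)=kd/32$, $\nabla\varphi(0)=kv/4$ and the strong convexity of $f_0$. $\square$

### A.3 The hard instances

We give one construction for each term of Theorem 1. Each has a noise level $\Delta\ge1$ that depends only on $d,b,N,\kappa$.

Put $R=\sqrt{L\Delta/6}$. By (1), $R\ge2k\sqrt d$. The substitution $f\mapsto f(R\,\cdot)/\Delta$ takes a function from Proposition 2, with minimizer of norm at most $R$ and noise $\Delta$, into the class of §2. We work in the coordinates before this substitution.

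Run the algorithm on $q(x)=\|x\|^2$. Use every seed in the random-bit model, and exact answers in the quadrature model. Let $X$ consist of the origin and all resulting queries, nodes and outputs. This set does not depend on $v$, and $\log|X|\le H:=b+\ell$.

**First construction.** Let $\Delta$ be the second bound in (3), and put
$$
f_0(x)=\|x\|^2-\langle v,x\rangle+\Psi_v(x).
$$
Call $x\in X$ *typical* if (3) holds and $|\langle v,x\rangle|\le\sqrt{2\ell}\,\|x\|$. Each point is atypical with probability at most $4N^{-6}$.

Suppose that $v$ is regular and $x$ is typical. Then $p=2x-v+\nabla\Psi_v(x)$ satisfies $2\|x\|\le\|p\|+2\sqrt d$, and
$$
w(p)\le-0.54+\frac{\sqrt{2\ell}\,(\|p\|+2\sqrt d)}d-\frac{\|p\|^2}{12kd}\le-0.54+2\sqrt{\frac{2\ell}d}+\frac{6k\ell}d<0.\tag{9}
$$
Proposition 2 now gives
$$
f(x)=f_0(x),\qquad |f(x)-q(x)|\le\Delta.\tag{10}
$$

**Second construction.** Fix a smooth radial cutoff $\theta$ with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. Put
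$$
f_0(x)=\|x\|^2-\langle v,x\rangle\,\theta(x/\rho),\qquad \rho=C_1\sqrt{kd},\qquad \Delta=2\rho\sqrt{2\ell}.
$$
For regular $v$, the second term has gradient at most $C_2\sqrt d$ and Hessian at most $C_2\sqrt d/\rho$ in norm, with $C_2$ absolute. We take $C_1$ sufficiently large in terms of $C_2$.

Now call $x$ typical if $|\langle v,x\rangle|\le\sqrt{2\ell}\,\|x\|$. For typical $x$ with $\|x\|\le\rho$, (9) applies with $\Psi_v=0$. Otherwise $r=\|x\|/\sqrt{kd}$ exceeds $C_1$, and $p=\nabla f_0(x)$ satisfies $\|p\|\ge\|x\|$. Then
$$
w(p)\le r+2C_2+1-r^2/12<0.
$$
So (10) holds at all typical points in this construction too.

**Conclusion.** In either construction, let $F(x)$ be the point of $[f(x)-\Delta,f(x)+\Delta]$ nearest to $q(x)$. Then $F=q$ at typical points.

With probability at least $0.9$, $v$ is regular and the origin is typical. The minimizer of $f$ then has norm at most $2k\sqrt d$, so the instance is admissible. A typical output $\hat x$ has $f(\hat x)=f_0(\hat x)\ge\min f_0$, and hence error at least $kd/32$.

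In the random-bit model, the expected fraction of seeds whose run on $q$ contains an atypical query or output is at most $4(N+1)N^{-6}$. Fix an admissible $v$ for which this fraction is below $1/2$. All other seeds run identically on $F$ and $q$, and return a typical point.

In the quadrature model, sum the fractions of atypical nodes over all requests. The expected sum is at most $4N^{-5}$. We can therefore fix an admissible $v$ for which the sum is at most $N^{-4}/3$ and the output is typical. In the normalization of §2, we have $|f(0)|\le1$, $\|\nabla f(0)\|\le L\le N$ and $q=L\|x\|^2/6$. Thus $|F-q|\le3N^3$ at every node. The exact averages of $q$ are then valid answers for $F$.

In both models, the normalized error is at least $kd/(32\Delta)$. Use $k\ge\kappa_*/(20\ell)$, $H\le(b+1)\ell$ and $\ell\le d$. The two constructions give $c\kappa_*\Gamma_C(b)/\ell^2$ and $c\sqrt{\kappa_*d}/\ell$, respectively. Taking the larger proves Theorem 1. $\square$

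## B Analysis of lattice smoothing

From now on, "polynomial" means $(dL)^{O(1)}$ with an absolute exponent. The constant $C_0$ in (1) is chosen last.

### B.1 Noise and node counts

For $i=1,2$, write
$$
\mathcal L_iG(x)=\sum_{j=1}^d\big[G(x+ih\xi_j)+G(x-ih\xi_j)-2G(x)\big].
$$

**Proposition 3.** *If $|\zeta|\le1$ and $0\le t\le d$, then*
$$
\|\nabla_h\bar\zeta\|\le\frac{\nu}{h\sqrt d},\qquad |\mathcal L_1\bar\zeta|\le2\nu,\qquad t|\mathcal L_2\bar\zeta|\le6d .
$$

*Proof.* The bounds $\|\nabla_h\bar\zeta\|\le\sqrt d/h$ and $|\mathcal L_1\bar\zeta|\le4d$ are immediate. They settle the case $t=0$.

For $t>0$, the variables $S_j/\sqrt t$ are orthonormal. By (2) and Bessel's inequality, $\|\nabla_h\bar\zeta\|\le1/(h\sqrt t)$.

Let $P$ range over the $2d$ Poisson variables that define $S$, and let $m=t/2$. Then $\mathcal L_i\bar\zeta(x)=\mathbb E[\zeta(x+hS)Q_i]$, where
$$
Q_1=\sum_P\Big(\frac Pm-1\Big),\qquad Q_2=\sum_P\Big(\frac{P(P-1)}{m^2}-1\Big).
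$$
These variables have mean zero and variances $4d/t$ and $16d(t+1)/t^2$. Cauchy–Schwarz gives the remaining bounds. $\square$

**Proposition 4.** *Fix $\delta=(dL)^{-O(1)}$. For every $b\ge0$, there is $t\in[0,d]$ with*
$$
\nu\le1+C\lambda\Gamma_c(b)\tag{11}
$$
*and a multiset of $2^b$ lattice points of polynomial norm with the following property. For every $G$, the average of $G$ over the multiset differs from $\mathbb EG(S)$ by at most $2\delta|G(0)|+\sqrt{2\delta\,\mathbb EG(S)^2}$.*

*Proof.* Suppose that a set $T$ has $\mathbb P(S\notin T)\le\delta$ and $|T|\le\delta2^b$. Round the probabilities on $T$ down to multiples of $2^{-b}$, and move all remaining mass to the origin. At most $2\delta$ of the mass moves, so Cauchy–Schwarz gives the stated error. It remains to choose $t$ and $T$. Put $u=\log(1/\delta)$.

For $t\le1$, $\|S\|_1$ is at most a Poisson variable of mean $dt$. It exceeds $2dt+u$ with probability at most $\delta$. The corresponding $\ell_1$ ball has at most $(2d+1)^{2dt+u}$ lattice points. So $b\ge C_3\lambda(dt+\lambda)$ suffices.

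For $t\ge1$, we have $\mathbb Ee^{|S_j|/\sqrt t}\le2e^{t(\cosh(1/\sqrt t)-1)}<4$. Thus $\|S\|_1\le r:=\sqrt t(2d+u)$ except with probability $\delta$. This ball has at most $(2e(1+r/d))^d\le(17\sqrt t)^de^u$ lattice points. So $b\ge C_3(d\log(2t)+\lambda)$ suffices.

By (1), $\lambda\le d$. We choose $t$ as follows.

- If $b\ge2C_3d$, take $t=\min\{d,\frac12e^{b/(2C_3d)}\}$.
- If $2C_3\lambda^2\le b<2C_3d$, take $t=b/(2C_3\lambda d)$.
- Otherwise take $t=0$, for which the origin alone is an exact rule.

Each choice satisfies (11). $\square$

We apply this to $G(S)=F(x+hS)-F(0)$, which has quadratic growth. One request then gives $\bar F(x)$ to any prescribed inverse-polynomial accuracy, provided that $x$ and $h$ have polynomial size. The same holds after a bounded affine change of variables.

### B.2 The quadrature bound for $\kappa\le d$

Put $a=Lh^2d$. The function $\bar f$ is $L$-smooth and $\mu$-strongly convex, and $f\le\bar f\le f+at/2$. By Proposition 3, the vector $g$ in Algorithm 1 satisfies
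$$
\|g-\nabla\bar f(y)\|\le\beta:=\frac{Lh\sqrt d}2+\frac{2\nu}{h\sqrt d}.
$$
Let $\bar x$ minimize $\bar f$, and set
$$
E=\bar f(x)-\bar f(\bar x)+\tfrac\mu2\|z-\bar x\|^2 .
$$
With the exact gradient, one iteration multiplies $E$ by at most $1-\alpha$. This is the standard potential inequality for Nesterov's method with constant momentum [21, Chapter 4].

The gradient error moves $x$ by at most $\beta/L$ and $z$ by at most $\alpha\beta/\mu$. The function $(\bar f-\min\bar f)^{1/2}$ is $\sqrt{L/2}$-Lipschitz. Therefore
$$
\sqrt{E_{\rm new}}\le(1-\alpha/2)\sqrt E+\beta/\sqrt L.
$$
Initially $E\le L+at$. So all iterates have polynomial norm, and at the end $E\le1+8\beta^2/\mu$. With $a=\nu/\sqrt{1+t/\kappa}$ and $t\nu^2\le d$, the error is at most
$$
C\big(1+\kappa a+\kappa\nu^2/a+at\big)\le C\big(\kappa\nu+\sqrt{\kappa d}\big).
$$
Together with (11), this proves the quadrature bound for $\kappa\le d$. $\square$

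## C The quadrature bound for general convex functions

We show that error $C\lambda^3d\nu$ is attainable for $\kappa=\infty$. By (11), this proves the quadrature bound for all $\k\!appa>d$, that is, for every condition number above the dimension.

### C.1 A lower model and a choice of coordinates

A point with a small Laplacian provides an approximate subgradient, as in [22]. We need the following version for lattice smoothing.

**Proposition 5.** *If $\|y-x\|_\infty\le r$, then*
$$
f(y)\ge\bar F(x)+\langle\nabla_h\bar F(x),y-x\rangle-\frac rh\Big(\frac{\mathcal L_1\bar F(x)}2+2\nu\Big)-\frac t2\mathcal L_2\bar F(x)-4d .
$$

*Proof.* Let $g(S)$ be a subgradient of $f$ at $x+hS$. Then
$$
f(y)\ge\bar f(x)+\langle\mathbb Eg(S),y-x\rangle-h\,\mathbb E\langle g(S),S\rangle.
$$
Each $g_j(S)$ lies between the backward and forward difference quotients. Hence
$$
\|\mathbb Eg(S)-\nabla_h\bar f(x)\|_1\le\mathcal L_1\bar f(x)/(2h).
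$$
Write $\phi(S)=f(x+hS)$. The same fact and convexity give
$$
\begin{aligned}
h\big[g_j(S+\xi_j)-g_j(S-\xi_j)\big]&\le\phi(S+2\xi_j)-\phi(S+\xi_j)-\phi(S-\xi_j)+\phi(S-2\xi_j)\\
&\le\phi(S+2\xi_j)+\phi(S-2\xi_j)-2\phi(S).
\end{aligned}
$$
By (2), $h\,\mathbb E\langle g(S),S\rangle\le\frac t2\mathcal L_2\bar f(x)$. Now replace $\bar f$ by $\bar F$, using Proposition 3 and $\|y-x\|\le r\sqrt d$. $\square$

The next statement is a form of outlier removal [23].

**Proposition 6.** *Let $Y$ be a measurable subset of the ball of radius two, with volume $V\ge e^{-Cd\lambda}$. There is a probability $\pi$ on $Y$ with density at most $(dL)^{O(1)}/V$, and there are affine coordinates in which $\pi$ has mean zero and covariance $I$, such that*
$$
\|y\|\le2\sqrt d\quad\pi\text{-a.s.},\qquad \pi(\|y\|_\infty>r_0)\le\frac1{144d},\qquad r_0=C\sqrt\lambda.
$$

*Proof.* For a function $0\le\rho\le\mathbf 1_Y$ of mass $m>0$, let $\Sigma$ be the covariance of $\rho/m$. We minimize
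$$
\Phi(\rho)=\log\det\Sigma-3d\log m .
$$
The density $\rho/m$ has entropy at least $\log m$, and Gaussians maximize entropy at a given covariance. So $\log\det\Sigma\ge2\log m-Cd$.

Since $\Phi(\mathbf 1_Y)\le d\log4-3d\log V$, every $\rho$ with $\Phi(\rho)\le\Phi(\mathbf 1_Y)$ satisfies
$$
(3d-2)\log(V/m)\le Cd-2\log V\le Cd\lambda.
$$
By weak-$*$ compactness, a minimizer exists. Let $\pi$ have density $\rho/m$. The last display gives the density bound.

Choose coordinates in which $\pi$ has mean zero and covariance $I$. For any measurable $A$, the derivative of $\Phi(\rho(1-s\mathbf 1_A))$ at $s=0$ is $\int_A(4d-\|y\|^2)\,d\pi$. It is nonnegative, so $\|y\|^2\le4d$ almost surely.

After a uniformly random rotation, each coordinate of such a vector exceeds $r_0$ in absolute value with probability at most $2e^{-r_0^2/8}$. By averaging, some rotation gives the last bound. $\square$

The linear part of the map back to the original coordinates has norm at most two.

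### C.2 The localization scheme

Set
$$
\Lambda=C_4\lambda,\qquad h=\frac{c_5}{d\lambda^{5/2}},\qquad \varepsilon=C_6\lambda^3d\nu,
$$
choosing $C_4$ large, then $c_5$ small, then $C_6$ large. Suppose first that we know a level $\gamma\in[f^*+1,f^*+2]$.

> **Algorithm 2: Localization with lattice smoothing**
>
> Let $Y$ be the ball of radius two. Repeat:
>
> 1. Take $\pi$ and the coordinates from Proposition 6. Put $W(x)=\mathbb E_\pi\cosh(\Lambda\langle x,y\rangle)$. Let $U(x)$ be $\bar F(x)-\gamma$ in these coordinates, computed to accuracy $h^2$ when first needed.
> 2. If $U(0)\le\varepsilon$, return the origin of these coordinates.
> 3. Start at $x=0$. While some $x'\in\{x\pm h\xi_j,\ x\pm2h\xi_j\}$ has $U(x')/W(x')>(1+h^2)U(x)/W(x)$, move to $x'$.
> 4. Delete from $Y$ all $y$ with $\|y\|_\infty\le r_0$ and $\langle\nabla_hU(x),y-x\rangle\ge0$.

Since $f\le\bar f$, a returned point has error at most $\varepsilon+4$. We show that a point is returned after polynomially many requests.

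**The ascent stays near the center.** In Step 3, we always have $U(x)\ge\varepsilon W(x)\ge\varepsilon$. The growth condition gives $U(x)\le CL(1+\|x\|^2)$. The function $s\mapsto\cosh(\Lambda\sqrt s)$ is convex, so $W(x)\ge\cosh(\Lambda\|x\|)$. For large $C_4$, these facts imply
$$
\|x\|\le1,\qquad W(x)\le U(x)\le CL.
$$
Step 3 therefore makes $O(\lambda/h^2)$ moves. With $D=3\sqrt d$, Markov's inequality also gives
$$
\pi\big(|\langle x,y\rangle|>1/2\big)\le CLe^{-\Lambda/2}\le1/(8D^3).\tag{12}
$$

**No near-minimizer is deleted.** For $i=1,2$, the addition formula for $\cosh$ and the bound $\|y\|^2\le4d$ give
$$
\sum_j\big[W(x+ih\xi_j)+W(x-ih\xi_j)\big]\le2d(1+16\Lambda^2h^2)W(x).
$$
When Step 3 stops, it follows that $\mathcal L_iU(x)\le C\Lambda^2h^2d\,U(x)$.

Apply Proposition 5 with $r=r_0+1$. Every deleted point satisfies
$$
f(y)-\gamma\ge\Big(1-C\sqrt\lambda\,\Lambda^2hd-Ct\Lambda^2h^2d\Big)U(x)-\frac{C\sqrt\lambda\,\nu}h-5d .
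$$
The errors in computing $U$ contribute $O(\sqrt\lambda\,hd+th^2d)$ and are included in this bound. Since $t\le d$, the coefficient of $U(x)$ is at least $1/2$. Our choice of $\varepsilon$ then gives $f(y)>\gamma$.

By convexity and the growth condition, $f\le f^*+1$ on the ball of radius $1/(5L)$ about the minimizer, in the original coordinates. This ball always remains in $Y$. In particular, Proposition 6 always applies.

**Each round deletes enough volume.** For a unit vector $n$, put $Z=\langle n,y-x\rangle$ and $\omega=1+\langle x,y\rangle$. Under $\pi$,
$$
\mathbb E[\omega Z]=0,\qquad \mathbb EZ^2\ge1,\qquad |Z|\le D,\qquad|\omega|\le D .
$$
So $\mathbb E|Z|\ge1/D$. Outside the event in (12), $\omega Z\le2Z_+-|Z|/2$. On that event, the inequality fails by at most $2D^2$. Hence
$$
0\le2\,\mathbb EZ_+-\frac1{2D}+\frac1{4D},\qquad\text{so}\qquad \pi(Z>0)\ge\frac1{8D^2}=\frac1{72d}.
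$$
Take $n$ along $\nabla_hU(x)$, or arbitrarily if this vector vanishes. Step 4 deletes $\pi$-mass at least $1/(144d)$, and hence an inverse-polynomial fraction of the volume of $Y$. Since $Y$ always contains a ball of radius $1/(5L)$, the number of rounds is polynomial.

**The unknown level.** One of the values $F(0)+i$, for integers $-L-1\le i\le3$, lies in $[f^*+1,f^*+2]$. Because $F(0)$ is known only to accuracy $1/N$, we use the computed value and the integers $-L-2\le i\le4$. Run the algorithm for each, stopping any run that exceeds the polynomial bounds above. Return the output with the smallest observed value of $F$. Its error is at most $\varepsilon+O(1)$. $\square$

## D The bounds for random bits

### D.1 Simulating Algorithm 1

Let $\kappa\le d$, and use the rule from Proposition 4 with $b'=\lfloor b/4\rfloor$. Algorithm 1 makes a polynomial number $T$ of requests in $O(\sqrt\kappa\,\lambda)$ rounds. It needs each average to some inverse-polynomial accuracy $\tau$.

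Using $2b'$ bits, draw $n$ pairwise independent uniform node indices [14], where $n$ is polynomial. If $n>2^{b'}$, use all nodes. The same indices serve for every request.

Let $M$ be a power of two in $[10T,20T]$. In each round, draw a fresh uniform $\theta\in\{0,\dots,M-1\}$. Following [15], round all empirical averages of that round down to the grid $\tau(\mathbb Z+\theta/M)$. The shifts cost $O(\sqrt\kappa\,\lambda^2)\le b/2$ bits in total.

Compare this with an ideal run that uses the same shifts but rounds the exact averages. Its answers are accurate to $\tau$, and it does not depend on the sampled indices.

Each exact average in the ideal run is independent of the shift of its own round. It lies at distance less than $\tau/(2M)$ from the grid for at most one value of that shift. This happens for some request with probability at most $T/M\le1/10$.

Given the shifts, the ideal requests are fixed, and $F$ has polynomial range on their nodes. By Chebyshev's inequality, a polynomial $n$ makes all their sampling errors smaller than $\tau/(2M)$ with probability at least $9/10$.

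Outside these two failure events, the real and ideal runs agree by induction. Appendix B.2 now gives the stated bound on $\mathcal E_{\rm rand}(b)$, after changing the constant in $\Gamma_c$. $\square$

### D.2 General convex functions with $O(d\lambda)$ bits

Run the method of Appendix C with $t=d$, so that $\nu=1$. Estimate each finite quadrature average from fresh independent samples. With polynomially many evaluations, this gives error $O(\lambda^3d)$ with probability at least $0.9$. By stopping failed runs, we may assume that all queries and the output lie in a fixed ball $B$ of polynomial radius that contains the unit ball.

The function $f$ has a polynomial Lipschitz constant near $B$. Let $[x]$ denote rounding to a sufficiently fine grid of inverse-polynomial mesh. On $B$, the function
$$
F'(x)=\lfloor F([x])-F(0)\rfloor
$$
is within $3$ of $f-F(0)$. Run the algorithm on $F'/3$.

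The grid has $(dL)^{O(d)}$ relevant points, each with polynomially many possible values. So there are at most $\exp((dL)^{O(d)})$ possible functions $F'$. For each, the event $F'(\hat x)\le\min_BF'+C\lambda^3d$ has probability at least $0.9$. This event depends only on $F'$ and the seed, and it implies error $O(\lambda^3d)$.

We now apply Newman's argument [17]. Draw a list of $2^{\lceil Cd\lambda\rceil}$ independent seeds. By Hoeffding's inequality and a union bound over $F'$, some list succeeds on at least two thirds of its entries for every $F'$. Fix that list and choose an entry uniformly. This uses $O(d\lambda)$ bits and completes the proof of Theorem 2. $\square$
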